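\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\up}{{\uparrow}}

\title{A Short Proof of Set-Theoretic Completeness\\ for Finite Preferential Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional can be treated as an operator that takes two events to an event. Halpern axiomatized the operators on a finite set of worlds that come from closeness orderings, under any combination of four restrictions on the orderings. This paper gives a short, self-contained proof of both directions of his theorem, for all sixteen combinations. The proof assigns to each consequent its largest antecedent. The axioms say almost directly that this assignment is upward closure in a partial order. With infinitary versions of two of the axioms, the same argument characterizes the operators of well-founded frames on an arbitrary set of worlds.
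\end{abstract}

\section{Introduction}

On the usual account of conditionals, ``if $H$ were the case, then $E$ would be'' holds at a world $w$ when the $H$-worlds closest to $w$ all lie in $E$. There are two ways to ask whether a list of axioms captures this account. The syntactic question is whether each consistent formula has a model \citep{Lewis,Burgess}; in answering it, we may build whatever worlds we need. The set-theoretic question fixes the worlds and an operator on events in advance, and asks for orderings of those very worlds that produce the operator.

\citet[Theorem~3.8]{Halpern} answered the second question for finite sets of worlds. Besides familiar principles, he needs a splitting axiom, C9$'$: an antecedent for $E_1\cup E_2$ is the union of an antecedent for $E_1$ and an antecedent for $E_2$. He defines the ordering from two-element antecedents, following \citet{KLM}, and recovers the operator by induction on the consequent, with an inner induction on the antecedent and a case analysis. The soundness of C9$'$ and the case of total orderings each take a substantial further argument.

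The proof given here rests on one observation. If $c(E)$ is the largest antecedent that has $E$ as a consequent, then the splitting axiom gives
\[
c(E_1\cup E_2)=c(E_1)\cup c(E_2).
\]
So $c$ is determined by its values on singletons and on the empty set, and these values describe an ordering and its domain. Nothing has to be recovered by induction on antecedents and consequents.

Closure operators have been used in this area before. \citet{Koshevoy} and \citet{JD} matched path-independent choice functions with convex geometries, and \citet{MP} extended the correspondence to nonmonotonic consequence relations. The map $c$ is a description of the closure operator in that correspondence, and Lemma~\ref{cover} below is the order-theoretic case of a fact about convex hulls \citep[Theorem~2.2]{Marti}. The passage from a union-preserving closure operator to an ordering goes back to \citet{Alex}. Its relevance to rationalizable choice is also known; see the recent report \citep{Report}.

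I claim none of these ideas as new. What I add is the reading of C9$'$ as preservation of unions, and the resulting direct proof, which needs none of the general correspondence. No result from the literature is assumed.

Section~\ref{review} reviews the definitions and states the theorem. Section~\ref{proof} proves it, compares the argument with the other available ones, and treats infinite sets of worlds. Section~\ref{conclusion} concludes.

\section{Conditional Logic: A Review}\label{review}

\subsection{The Axioms}

Let $W$ be a set of worlds. An \emph{event} is a subset of $W$, and $\neg E$ is $W-E$. Consider an operator ${\leadsto}:2^W\times 2^W\to 2^W$. Halpern's axioms are inclusions and equations between events, such as
\[
(H_1\leadsto E)\cap(H_2\leadsto E)\subseteq (H_1\cup H_2)\leadsto E,
\]
so they can be checked one world at a time. Given a world $w$, write $H\to E$ for $w\in(H\leadsto E)$. With his labels, the axioms say the following at $w$, for all choices of the events involved. There are six \emph{basic axioms}:
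\begin{itemize}
\item[C1$'$.] $H\to H$.
\item[C2$'$.] If $G\to H$, $H\to G$, and $G\to E$, then $H\to E$.
\item[C5$'$.] If $H_1\to E$ and $H_2\to E$, then $H_1\cup H_2\to E$.
\item[C6$'$.] If $H\to G$ and $H\to E$, then $H\cap G\to E$.
\item[C9$'$.] If $H\to E_1\cup E_2$, then $H=H_1\cup H_2$ for some $H_1,H_2$ with $H_1\to E_1$ and $H_2\to E_2$.
\item[C10$'$.] $H\to E_1\cap E_2$ iff both $H\to E_1$ and $H\to E_2$.
\end{itemize}
Four more axioms are optional:
\begin{itemize}
\item[C3$'$.] If $w\in H$, then $H\to E$ iff $w\in E$.
\item[C4$'$.] $H\to E$ or $H\to\neg E$.
\item[C7$'$.] If $H\not\to\neg G$ and $H\to E$, then $H\cap G\to E$.
\item[C8$'$.] If $H\ne\emptyset$, then $H\not\to\emptyset$.
\end{itemize}
The operator $\leadsto$ satisfies an axiom if the axiom holds at every $w\in W$.

\subsection{Preferential Orders}

Given a ternary relation $R$ on $W$, write $x\preceq^w y$ for $R(w,x,y)$, and let $W_w=\{x: x\preceq^w y\text{ for some }y\}$. The pair $(W,R)$ is a \emph{preferential frame} if each $\preceq^w$ is a preorder (that is, reflexive and transitive) on $W_w$. Only comparisons within $W_w$ will matter. For $x,y\in W_w$, write $x\prec^w y$ if $x\preceq^w y$ but not $y\preceq^w x$. This \emph{strict part} is irreflexive and transitive. Let
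\[
{\min}_w(H)=\{y\in H\cap W_w:\text{no } x\in H \text{ has } x\prec^w y\}.
\]
The \emph{operator of the frame} takes $(H,E)$ to $\{w:{\min}_w(H)\subseteq E\}$.

A frame may satisfy any of the following restrictions, each required for all $w$:\footnote{P1 and P3 are stated with their intended meaning, correcting two evident misprints in the arXiv version of Halpern's paper.}
\begin{itemize}
\item[P1.] $w\in W_w$, and $w\prec^w x$ for all $x\in W_w-\{w\}$.
\item[P2.] $\preceq^w$ is total: $x\preceq^w y$ or $y\preceq^w x$ for all $x,y\in W_w$.
\item[P3.] $x\prec^w y$ or $y\prec^w x$ for all distinct $x,y\in W_w$.
\item[P4.] $W_w=W$.
\end{itemize}
The axioms \emph{corresponding} to P1, P2, P3, and P4 are C3$'$, C7$'$, C4$'$, and C8$'$, in that order.

\begin{theorem}[Halpern]\label{main}
Let $W$ be finite, let $\mathcal P$ be any subset of $\{\mathrm{P1},\mathrm{P2},\mathrm{P3},\mathrm{P4}\}$, and let $\mathcal C$ be the set of corresponding axioms. An operator ${\leadsto}:2^W\times2^W\to2^W$ is the operator of some preferential frame $(W,R)$ satisfying $\mathcal P$ if and only if it satisfies the six basic axioms and the axioms in $\mathcal C$.
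\end{theorem}

\section{The Proof}\label{proof}

Neither the axioms nor the restrictions link different choices of $w$. So fix $w$ and drop it from the notation. Throughout, $\preceq$ is a preorder on a possibly empty set $D\subseteq W$, which plays the role of $W_w$. Say that $\preceq$ \emph{represents} $\to$ if, for all $H$ and $E$,
\[
H\to E\quad\text{iff}\quad \min(H)\subseteq E.
\]
This depends only on $D$ and $\prec$. Until Section~\ref{infinite}, $W$ is finite.

\subsection{Soundness}

Define the upward closure of an event, counting the worlds outside $D$ as part of every closure:
\[
\up E=E\cup\neg D\cup\{y: x\prec y\text{ for some }x\in E\}.
\]
Clearly $\up(E_1\cup E_2)=\up E_1\cup\up E_2$; in particular, $\up$ is monotone. Both halves of the theorem use the following fact.

\begin{lemma}\label{cover}
$\min(H)\subseteq E$ iff $H\subseteq\up(H\cap E)$. In particular, $H\subseteq\up\min(H)$.
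\end{lemma}

\begin{proof}
A strictly descending sequence in $H\cap D$ must stop, so each world in $H\cap D$ is in $\min(H)$ or strictly above a member of $\min(H)$. Thus $H\subseteq\up\min(H)$, and monotonicity gives the ``only if'' direction. Conversely, a member of $\min(H)$ lies in $D$ and is strictly above no member of $H$. It can therefore belong to $\up(H\cap E)$ only by belonging to $H\cap E$.
\end{proof}

\begin{lemma}\label{sound}
If $\preceq$ represents $\to$, then $\to$ satisfies the basic axioms.
\end{lemma}

\begin{proof}
C1$'$ and C10$'$ are immediate. C5$'$ holds because $\min(H_1\cup H_2)\subseteq\min(H_1)\cup\min(H_2)$.

Suppose that $\min(H)\subseteq G$. Then the members of $\min(H)$ lie in $H\cap G$ and remain minimal there. Since $H\cap G\subseteq\up\min(H)$, Lemma~\ref{cover}, applied to $H\cap G$ and $\min(H)$, shows that $H\cap G$ has no other minimal members. So $\min(H\cap G)=\min(H)$, which gives C6$'$. If also $\min(G)\subseteq H$, then by symmetry $\min(G)=\min(H\cap G)=\min(H)$, which gives C2$'$.

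For C9$'$, suppose that $H\to E_1\cup E_2$, and put $H_i=H\cap\up(H\cap E_i)$. By Lemma~\ref{cover}, $H\subseteq\up(H\cap E_1)\cup\up(H\cap E_2)$, so $H=H_1\cup H_2$. Since $H_i\cap E_i=H\cap E_i$, we have $H_i\subseteq\up(H_i\cap E_i)$. By the same lemma, $H_i\to E_i$.
\end{proof}

\subsection{Completeness}

\begin{lemma}\label{complete}
If $\to$ satisfies the basic axioms, then it is represented by a partial order on a subset of $W$.
\end{lemma}

\begin{proof}
By C10$'$, consequents can be weakened: if $H\to E$ and $E\subseteq F$, then $H\to F$. With C1$'$, this shows that $H\to F$ whenever $H\subseteq F$. Define
\[
c(E)=\bigcup\{H: H\to E\}.
\]
This is a finite union, and $E$ is one of its terms. So $E\subseteq c(E)$ and, by C5$'$, $c(E)\to E$. By weakening, $c$ is monotone. It has three further properties.
\begin{itemize}
\item[(a)] \emph{$H\to E$ iff $H\subseteq c(H\cap E)$.}
If $H\to E$, then $H\to H\cap E$ by C1$'$ and C10$'$, so $H\subseteq c(H\cap E)$. Conversely, let $H\subseteq G=c(H\cap E)$. Then $H\to G$, and $G\to H\cap E$ gives $G\to H$ and $G\to E$. By C2$'$, $H\to E$.

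\item[(b)] \emph{$c(c(E))=c(E)$.}
Let $G=c(E)$. Then $G\to c(G)$, $c(G)\to G$, and $G\to E$. By C2$'$, $c(G)\to E$, so $c(G)\subseteq G$.

\item[(c)] \emph{$c(E_1\cup E_2)=c(E_1)\cup c(E_2)$.}
By C9$'$, the left side is $H_1\cup H_2$, where $H_i\to E_i$ and hence $H_i\subseteq c(E_i)$. Monotonicity gives the other inclusion.
\end{itemize}

Let $D=\neg c(\emptyset)$, and for $x,y\in D$ define
\[
x\preceq y\quad\text{iff}\quad y\in c(\{x\}).
\]
By (b) and monotonicity, this is equivalent to $c(\{y\})\subseteq c(\{x\})$, so $\preceq$ is a preorder. It is also antisymmetric. For if $x\preceq y\preceq x$, then (a) gives $\{x,y\}\to\{x\}$ and $\{x,y\}\to\{y\}$. If $x\ne y$, C10$'$ then gives $\{x,y\}\to\emptyset$, contradicting $x\in D$.

It follows that $c(\{x\})=\up\{x\}$ for $x\in D$: both sets consist of $\neg D$ and the worlds $y\succeq x$. For $x\notin D$, both sets equal $\neg D$, since $c(\emptyset)\subseteq c(\{x\})\subseteq c(c(\emptyset))=c(\emptyset)$. Also $c(\emptyset)=\up\emptyset$. As $c$ and $\up$ both preserve binary unions, $c=\up$. Now (a) and Lemma~\ref{cover} say that $\preceq$ represents $\to$.
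\end{proof}

\subsection{Restrictions on the Ordering}

With a representation in hand, the optional axioms become statements about minimal elements.

\begin{lemma}\label{extra}
Suppose that $\preceq$ represents $\to$. Then, at $w$, the axioms C3$'$, C4$'$, and C8$'$ are equivalent to P1, P3, and P4, respectively. Axiom C7$'$ holds iff $\prec$ is the strict part of some total preorder on $D$.
\end{lemma}

\begin{proof}
C3$'$ says that $\min(H)=\{w\}$ whenever $w\in H$. This follows from P1. It implies P1 on taking $H=\{w\}$ and $H=\{w,x\}$.

C4$'$ says that no set $\min(H)$ has two distinct members. This follows from P3. It implies P3 on taking $H=\{x,y\}$.

C8$'$ says that $\min(H)\ne\emptyset$ whenever $H\ne\emptyset$. This follows from P4 by Lemma~\ref{cover}. It implies P4 on taking $H=\{x\}$.

Finally, C7$'$ says that
\begin{equation}\label{rm}
\text{if }\min(H)\cap G\ne\emptyset,\text{ then }\min(H\cap G)\subseteq\min(H).
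\end{equation}
Suppose that $\prec$ is the strict part of a total preorder $\le$ on $D$. Let $x\in\min(H)\cap G$ and $y\in\min(H\cap G)$. Since $x\not\prec y$, we have $y\le x$. Anything strictly below $y$ is thus strictly below $x$, and so lies outside $H$. Hence $y\in\min(H)$, proving (\ref{rm}).

Conversely, assume (\ref{rm}), and for $x,y\in D$ let $x\le y$ mean $y\not\prec x$. This relation is reflexive and total, and its strict part is $\prec$. If it were not transitive, there would be $x,y,z\in D$ with $y\not\prec x$, $z\not\prec y$, and $z\prec x$. Then $x\not\prec y$, since $\prec$ is transitive. For $H=\{x,y,z\}$ and $G=\{x,y\}$, we would have $y\in\min(H)\cap G$ and $x\in\min(G)-\min(H)$, contradicting (\ref{rm}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For soundness, apply Lemmas~\ref{sound} and~\ref{extra} at each world.

For completeness, use Lemma~\ref{complete} to choose a representing order $\preceq^w$ at each $w$. If C7$'$ is in $\mathcal C$, replace it by the total preorder of Lemma~\ref{extra}. This secures P2, and the new preorder still represents $\to$, because its domain and strict part are unchanged. Lemma~\ref{extra} then gives the other restrictions in $\mathcal P$. Define $R(w,x,y)$ iff $x\preceq^w y$. By reflexivity, $W_w$ is the set on which $\preceq^w$ was defined, so $(W,R)$ is the required frame.
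\end{proof}

It is worth comparing this argument with the alternatives. By (a), the order in Lemma~\ref{complete} agrees on $D$ with the one Halpern uses. The saving is in the verification: property (c) takes the place of his two inductions and their case analysis. Note also that Lemma~\ref{complete} does not use C6$'$.

I know of no later proof of this particular theorem, but two can be assembled from the literature. One passes to a selection function, derives the conditions called Contraction, Coherence, Local Monotonicity, and Expansion, and then needs the theorem that such a function is given by an order \citep[see][]{Moulin,Lehmann}. The other goes through the correspondence with convex geometries, which requires proving the anti-exchange property and recovering the selected worlds as extreme points. Either route must still connect C9$'$ to the ordering and deal with P1--P4. Here C9$'$ is applied at the outset, so these intermediate representation theorems are not needed. All that remains of anti-exchange is the check of antisymmetry on a pair of worlds.

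\subsection{Infinite Sets of Worlds}\label{infinite}

Finiteness was used three times: to stop descending sequences, to show that $c(E)\to E$, and to write an event as a finite union of singletons. This shows what is needed when $W$ is infinite. Call a frame \emph{well-founded} if no $\prec^w$ has an infinite descending sequence, and consider the following axioms, where $J$ is any nonempty index set:
\begin{itemize}
\item[C5$^*$.] If $H_j\to E$ for all $j\in J$, then $\bigcup_j H_j\to E$.
\item[C9$^*$.] If $H\to\bigcup_j E_j$, then $H=\bigcup_j H_j$ for some events $H_j$ with $H_j\to E_j$ for all $j\in J$.
\end{itemize}
The next result expresses in Halpern's terms the known connection between well-founded orders and closure operators that preserve arbitrary unions \citep{Report}.

\begin{theorem}
Let $W$ be any set, and let $\mathcal P$ and $\mathcal C$ be as in Theorem~\ref{main}. An operator is the operator of a well-founded preferential frame on $W$ satisfying $\mathcal P$ iff it satisfies the basic axioms, C5$^*$, C9$^*$, and the axioms in $\mathcal C$.
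\end{theorem}

\begin{proof}
The proofs of Lemmas~\ref{cover}, \ref{sound}, and~\ref{extra} need only well-foundedness. The soundness arguments for C5$'$ and C9$'$ apply to any nonempty family, since $\up$ preserves all nonempty unions.

In Lemma~\ref{complete}, C5$^*$ gives $c(E)\to E$, and C9$^*$ gives (c) for all nonempty unions. So again $c=\up$. Before appealing to Lemma~\ref{cover}, we must check that $\prec$ is well-founded. Suppose that $x_0\succ x_1\succ\cdots$ in $D$. Let $H$ be the set of these worlds, and let $E_0$ and $E_1$ be the disjoint sets of those with even and odd index. Then $H\subseteq\up E_i$, so $H\to E_i$ by (a), for $i=0,1$. By C10$'$, $H\to\emptyset$, contradicting $H\subseteq D$. The frame is now assembled as in the proof of Theorem~\ref{main}.
\end{proof}

\section{Conclusion}\label{conclusion}

A selection function records the smallest consequent of each antecedent. For Halpern's theorem it is more convenient to record the largest antecedent of each consequent. On a finite set of worlds, and given C1$'$ and C10$'$, the other axioms then have simple roles: C5$'$ shows that the largest antecedent exists, C2$'$ makes it a closure operator that determines the conditional, and C9$'$ makes that closure come from an ordering.

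\end{document}
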